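# Order of Magnitude Reasoning over the Extended Reals is Undecidable, Given One Transcendental Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson's order of magnitude calculus is sound and complete, over the field $\mathbb{R}(\epsilon)$ of extended reals, for formulae in which no symbol is repeated. We show that if symbols may be repeated, and one transcendental real constant such as $\pi$ may be used, then no effective calculus is both sound and complete. The statements concerned never name $\epsilon$. The underlying undecidability theorem holds in every finitely generated proper ordered extension of $\mathbb{R}$, for all but countably many choices of the constant.

There are two further consequences. It is undecidable whether a kappa function has an extended probabilistic interpretation satisfying given independence and equiprobability judgements and one transcendental chance. It is also undecidable whether two given points of a certain fixed smooth complex projective variety lie on a common rational curve. The variety is defined over $\mathbb{Q}$, and the coordinates of the points are algebraic over $\mathbb{Q}(\pi)$.

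## 1 Introduction

A calculus for rough quantities ought to draw every conclusion that its semantics warrants. [Wilson, 95] achieves this for arithmetic formulae without repeated symbols, interpreting orders of magnitude as sets of rational functions of an infinitesimal $\epsilon$. That paper ends by proposing more expressive calculi, including one with real coefficients, and applications to qualitative physics and constraint-based reasoning. In such applications one quantity occurs in several places. This paper asks whether completeness can then be retained, and shows that it cannot if a transcendental coefficient is available.

If $\epsilon$ itself may be used as a coefficient, equations over $\mathbb{R}(\epsilon)$ are undecidable by [Denef, 78]. [Moret-Bailly, 05] extends this to other function fields and their local rings, again naming non-constant elements. But order of magnitude statements cannot name $\epsilon$: their solutions remain solutions when any other positive element of order $\epsilon$ is substituted for it. Denef's proof depends on knowing all the points of a certain elliptic curve, and a substitution can create new ones.

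The same difficulty arises in the 'geometric' form of Hilbert's tenth problem, where the variable has no name. [Pheidas and Zahidi, 99] prove undecidability for polynomial rings, and [Tyrrell, 19] for certain function fields of genus at least two. I know of no earlier undecidability result for the existential theory of $\mathbb{R}(\epsilon)$ or $\mathbb{C}(\epsilon)$ with only constant coefficients, even with a predicate for the infinitesimals.

Section 2 defines the constraints. Section 3 contains the main argument: the unwanted points come from rigid curves on a surface, and a single root extraction, branched at a transcendental value, removes all of them. Section 4 deduces undecidability and incompleteness, and section 5 applies this to order of magnitude probability. Section 6 proves the result on rational curves, whose closest predecessor is perhaps the undecidability theorem for automorphisms in [Poonen, 11]. All four theorems use the transcendental constant. The problem without it is left open.

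## 2 Extended Reals and Constraints

### 2.1 The Extended Reals and their Orders

We recall the definitions of [Wilson, 95]. The extended reals are $\mathbb{R}^*=\mathbb{R}(\epsilon)$, ordered so that $\epsilon$ is positive and smaller than every positive real. An order of magnitude $a$ stands for a set $a^*\subseteq\mathbb{R}^*$, whose members are its *interpretations*. The sets $(+,n)^*$ and $(-,n)^*$ consist of the positive and the negative elements that vanish to order exactly $n$ at $\epsilon=0$. The set $(0,n)^*$ consists of the elements that vanish to order at least $n$. Thus $(0,0)^*$ is the set of finite elements, and $(0,1)^*$ the set of infinitesimals.

### 2.2 Other Systems of Infinitesimals

One might hope to escape a negative result by adjoining further infinitesimals or algebraic functions, so we work more generally. Fix the following:

(i) fields $k_0\subseteq k\subseteq\mathbb{C}$;

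(ii) a smooth, projective, geometrically irreducible variety $Y$ over $k_0$, with function field $K=k(Y)$ over $k$;

(iii) a non-trivial valuation $v$ on $K$ that is trivial on $k$;

(iv) an element $\tau\in k$ that is transcendental over $k_0$.

Write $a\approx b$ if $v(a-b)>0$, and call $a$ *infinitesimal* if $a\approx0$.

The extended reals are the case $k_0=\mathbb{Q}$, $k=\mathbb{R}$, $Y=\mathbb{P}^1$, where $\tau$ may be any transcendental real. By resolution of singularities [Hironaka, 64], every finitely generated ordered field properly containing $\mathbb{R}$, with its natural valuation, is also an example. There $k_0$ can be taken countable, so only countably many reals $\tau$ are excluded.

### 2.3 Constraints

A *constraint* is an expression $P=0$, $P\neq0$ or $P\approx0$, where $P$ is a polynomial with coefficients in $\mathbb{Z}[\tau]$. A finite set of constraints is *consistent in $K$* if some assignment of elements of $K$ to the unknowns satisfies all of them. Constraints are finite strings, in which $\tau$ is a single symbol.

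We use the theorem of Davis, Putnam, Robinson and Matiyasevich [Matiyasevich, 93]: for each recursively enumerable $A\subseteq\mathbb{N}$ there is an integer polynomial $F(b,z_1,\dots,z_n)$ such that $b\in A$ if and only if $F(b,\cdot)$ has an integer zero. In particular, the set of integer polynomials with no integer zero is not recursively enumerable.

## 3 Curves on a Kummer Surface

### 3.1 The Surface and its Sections

For a positive integer $h$, let $E$ be the elliptic curve $y^2=x^3+x+h$. Its invariant $j=6912/(4+27h^2)$ is not an integer, so $\mathrm{End}_{\mathbb{C}}(E)=\mathbb{Z}$. Isogenous curves have the same primes in the denominator of $j$, and infinitely many primes divide values of $4+27h^2$. These curves therefore fall into infinitely many complex isogeny classes. (See [Silverman, 86, 94] for the facts about elliptic curves.)

Put $r=1/x$, $s=x/y$ and $G(r)=1+r^2+hr^3$. Then $E$ has the equation
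$$s^2G(r)=r.$$
The origin is the only zero of $r$, the function $s$ is a local parameter there, and negation is $(r,s)\mapsto(r,-s)$.

Let $S$ be the irreducible affine surface
$$q\,G(r)=m^2\,r\,G(q).\tag{1}$$
The map $(P,Q)\mapsto\big(r(P),\,r(Q),\,s(Q)/s(P)\big)$ identifies $S$ birationally with the Kummer surface $(E\times E)/\{\pm1\}$.

For an integer $n\neq0$, the functions $r(nP)$ and $s(nP)/s(P)$ are even in $P$. They are therefore rational functions $q_n,m_n\in\mathbb{Q}(r)$. Put $q_0=m_0=0$. Each pair $(q_n,m_n)$ satisfies (1). Since multiplication by $n$ has derivative $n$ at the origin,
$$q_n(0)=0,\qquad m_n(0)=n.\tag{2}$$

This way of representing integers, and the next lemma, are from [Denef, 78], in different coordinates.

**Lemma 1**

If $q,m\in\mathbb{C}(r)$ satisfy (1) and $q(0)=0$, then $(q,m)=(q_n,m_n)$ for some $n\in\mathbb{Z}$.

*Proof.* By (1), $(r,s)\mapsto(q(r),\,m(r)s)$ is a rational map from $E$ to $E$, and hence a morphism. It fixes the origin because $q(0)=0$. So it is an endomorphism, that is, multiplication by an integer. ∎

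#### Example

There are other rational curves on $S$. One, used in [Mestre, 92], is
$$q=m^2r,\qquad r=-\frac{1+m^2}{h(1+m^2+m^4)}.$$
Taking $m=i+\epsilon$ gives a solution of (1) in $\mathbb{C}(\epsilon)$ with $r$ and $q$ non-zero infinitesimals, although $m$ is not close to an integer. We have to exclude every such curve, without any bound on its degree.

### 3.2 Rigidity

For $Y=\mathbb{P}^1$, the next lemma is the familiar fact that rational curves on a Kummer surface do not move (compare [Pirola, 89]). Let $\bar k_0$ be the algebraic closure of $k_0$ in $\mathbb{C}$.

**Lemma 2**

The integer $h$ can be chosen so that

(i) there is no dominant rational map $Y\times B\dashrightarrow S$ over $\mathbb{C}$ with $B$ a curve;

(ii) for every non-constant rational map $f:Y\dashrightarrow S$ over $\mathbb{C}$, the closure of the image is a curve defined over $\bar k_0$.

If $Y$ is a projective space, every $h$ has these properties.

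*Proof.* (i) We may take $B$ smooth and projective. A smooth projective model of $S$ has a non-zero holomorphic 2-form, which a dominant map would pull back to one on $Y\times B$. If $Y$ is a projective space there is no such form. This is the only case needed for Theorems 2, 3 and 4.

For general $Y$ we use rational Hodge structures. Put $T=\mathrm{Sym}^2H^1(E)$. The Hodge group of $E$ is $SL_2$, so $T$ is irreducible and $\Lambda^2T\cong T(-1)$. The product of two non-isogenous elliptic curves without complex multiplication has Hodge group $SL_2\times SL_2$ [Imai, 76], so such curves give non-isomorphic structures $T$. Now $H^2(Y\times Y)$ has only finitely many irreducible constituents. Choose $h$ so that $T$ is not among them. Then $T$ embeds neither in $H^2(Y)$ nor in $V\otimes V$, where $V=H^1(Y)$.

The structure $T$ is the transcendental part of $H^2$ of the Kummer surface. A dominant rational map would therefore embed it in
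$$H^2(Y\times B)=H^2(Y)\oplus(V\otimes W)\oplus H^2(B),\qquad W=H^1(B),$$
since resolving the map adds only classes of divisors. Hence there would be an embedding $\iota:T\to V\otimes W$. Contracting $\iota\otimes\iota$ with the cup product $\langle\,,\rangle$ on $W$ gives a morphism of Hodge structures
$$\beta:T\otimes T\to(V\otimes V)(-1).$$

Let $\omega$ span $T^{2,0}$. Write $\iota(\omega)=\sum_j v_j\otimes w_j$, where $v_j\in V^{1,0}$ and the $w_j$ are a basis of $W^{1,0}$, orthonormal for the Hermitian form $i\langle w,\bar w'\rangle$. Then
$$\beta(\omega\otimes\bar\omega)=-i\sum_j v_j\otimes\bar v_j$$
is a non-zero element of $V^{1,0}\otimes V^{0,1}$, whereas $\beta(\bar\omega\otimes\omega)$ lies in $V^{0,1}\otimes V^{1,0}$. These two elements differ, so $\beta$ is non-zero on $\Lambda^2T\cong T(-1)$. Thus $T$ embeds in $V\otimes V$, a contradiction.

(ii) By (i), $f$ is not dominant, so the closure of its image is an irreducible curve $D$. The finitely many coefficients of $f$ generate over $\bar k_0$ the function field of an irreducible $\bar k_0$-variety $B_0$. There is thus a rational map $\tilde f:Y\times B_0\dashrightarrow S$, defined over $\bar k_0$, with $f=\tilde f(\cdot,b)$ for a $\bar k_0$-generic point $b\in B_0(\mathbb{C})$.

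Suppose $\tilde f$ were dominant. At a general point its differential would have rank two, and would be non-zero along $Y$. It would still have rank two on $Y\times B$ for a suitable curve $B\subseteq B_0$, contrary to (i). So the closure of the image of $\tilde f$ is an irreducible curve defined over $\bar k_0$. It contains $D$, and hence equals $D$. ∎

### 3.3 Removing the Unwanted Curves

Fix $h$ as in Lemma 2. Let $g_Y$ be the dimension of the space of holomorphic 1-forms on $Y$, and fix an odd prime $\ell>2g_Y+1$. For $Y=\mathbb{P}^1$ we take $h=1$ and $\ell=3$.

**Lemma 3**

Suppose that $r,q,m,u\in\mathbb{C}(Y)$ satisfy (1) and
$$u^\ell=1+\tau r,\tag{3}$$
and that $r$ is non-constant. Then $q,m\in\mathbb{C}(r)$.

*Proof.* By Lemma 2, the closure of the image of $(r,q,m)$ is a curve defined over $\bar k_0$. Let $D$ be its smooth projective model, with function field $L=\mathbb{C}(r,q,m)$. Let $d$ be the degree of $r:D\to\mathbb{P}^1$. We must show that $d=1$.

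This map is defined over $\bar k_0$, so its branch values lie in $\bar k_0\cup\{\infty\}$. Hence $-1/\tau$ is not a branch value, and $1+\tau r$ has $d$ simple zeros on $D$. The extension $L(u)/L$ therefore has degree $\ell$, and is totally ramified at each of these zeros.

If $d\geq3$ this gives at least three totally ramified points. If $d=2$, a pole of $r$ has order 1 or 2, which is prime to $\ell$, and so supplies a third. In either case the Riemann–Hurwitz formula shows that the genus $g$ of $L(u)$ satisfies
$$2g-2\geq-2\ell+3(\ell-1).$$
Thus $g\geq(\ell-1)/2>g_Y$. But $L(u)\subseteq\mathbb{C}(Y)$, so the holomorphic 1-forms of this curve pull back injectively to $Y$, giving $g\leq g_Y$. Hence $d=1$. ∎

For $Y=\mathbb{P}^1$, the lemma gives an elliptic curve of rank one over $\mathbb{C}(u)$ that gains no points when a non-constant rational function is substituted for $u$. [Ulmer, 17] proves such stability for very general elliptic curves of height at least three, whose groups of points are trivial. Here we need the group to be infinite.

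## 4 Undecidability and Incompleteness

### 4.1 Integers as Standard Parts

**Proposition**

Suppose that $r,q,m,u\in K$ satisfy (1) and (3), with $r\neq0$, $r\approx0$ and $q\approx0$. Then $m\approx n$ for some integer $n$.

*Proof.* Since $v$ is trivial on $k$, the non-zero infinitesimal $r$ is transcendental over $k$. Moreover, an element of $k(r)$ is infinitesimal exactly when it vanishes at $r=0$.

The fields $K$ and $\mathbb{C}$ are linearly disjoint over $k$ inside $\mathbb{C}(Y)$. Hence $r$ is non-constant and $K\cap\mathbb{C}(r)=k(r)$. By Lemma 3, $q,m\in k(r)$, and $q\approx0$ gives $q(0)=0$. Lemma 1 and (2) now give $m=m_n(r)\approx n$ for some integer $n$. ∎

**Theorem 1**

Let $K$, $v$ and $\tau$ be as in section 2.2. From any integer polynomial $F$ one can compute a finite set of constraints that is consistent in $K$ if and only if $F$ has an integer zero. Consequently, consistency of constraints in $K$ is undecidable.

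*Proof.* Let $r$ abbreviate the polynomial
$$\big((1+\tau e)^\ell-1\big)/\tau\ \in\ \mathbb{Z}[\tau][e].$$
Then (3) holds with $u=1+\tau e$. If $e$ is a non-zero infinitesimal, so is $r$.

If $F$ has $n$ variables, take unknowns $e,y_1,\dots,y_n,z_1,\dots,z_n$ and the constraints
$$e\neq0,\qquad e\approx0,\qquad F(z_1,\dots,z_n)\approx0,$$
$$y_i\approx0,\qquad y_iG(r)-z_i^2\,r\,G(y_i)=0\qquad(1\leq i\leq n).$$

In any solution, the Proposition gives integers $c_i$ with $z_i\approx c_i$. The integer $F(c)$ is then infinitesimal, and so is zero.

Conversely, suppose $F(c)=0$ with $c\in\mathbb{Z}^n$. Choose any non-zero infinitesimal $e$, and put $y_i=q_{c_i}(r)$ and $z_i=m_{c_i}(r)$. By (2), this is a solution. ∎

### 4.2 No Effective Calculus is Complete

Now take $K=\mathbb{R}^*$. Let $\varphi$ be a polynomial over $\mathbb{Z}[\tau]$, and let $\underline a$ assign an order of magnitude to each of its symbols. Call the statement '$\varphi(\underline a)>0$' *valid* if $\varphi$ is positive whenever each symbol is given an interpretation of its assigned order. This is the semantics of [Wilson, 95, Theorem 2(iii)], with all occurrences of a symbol receiving the same value.

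**Theorem 2**

Let $\tau$ be any transcendental real. The set of valid statements '$\varphi(\underline a)>0$', with $\varphi$ a polynomial over $\mathbb{Z}[\tau]$, is not recursively enumerable. Hence no calculus whose derivations are finite and mechanically checkable is both sound and complete for these statements.

*Proof.* Here $G(r)=1+r^2+r^3$ and $r=3e+3\tau e^2+\tau^2e^3$. Given $F$, put
$$\varphi_F=\big(F(z)-w\big)^2+\sum_{i=1}^n\big(y_iG(r)-z_i^2\,r\,G(y_i)\big)^2.$$
Let $\underline a$ assign $(+,1)$ to $e$, $(0,1)$ to $w$ and each $y_i$, and $(0,0)$ to each $z_i$.

The statement '$\varphi_F(\underline a)>0$' fails exactly when some interpretation makes every square vanish. Such an interpretation satisfies the constraints in the proof of Theorem 1. Conversely, the solution constructed there, with $e=\epsilon$ and $w=F(z)$, is such an interpretation. So the statement is valid if and only if $F$ has no integer zero. ∎

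Neither the reduction nor its answers depend on which transcendental real $\tau$ denotes. The undecidability therefore does not come from information stored in the digits of $\tau$.

## 5 Order of Magnitude Probability

An extended probability function $\Pr$ on a finite set $\Omega$ is a probability function with values in $\mathbb{R}^*$. An order of magnitude probability function $\mathrm P$, or equivalently a kappa function, specifies the order of magnitude of each probability. $\Pr$ is a *probabilistic interpretation* of $\mathrm P$ if $\Pr(A)\in\mathrm P(A)^*$ for every event $A$.

[Wilson, 95] shows that such interpretations always exist, and calibrates extended probabilities by judgements of independence and equiprobability. We consider the two kinds of information together. A *judgement* is a statement $\Pr(A\cap B)=\Pr(A)\Pr(B)$ or $\Pr(A)=\Pr(B)$, for $A,B\subseteq\Omega$.

**Theorem 3**

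Fix a transcendental $\tau\in(0,1)$. The following problem is undecidable. Given a finite set $\Omega$, an order of magnitude probability function $\mathrm P$, a finite list of judgements and an event $A_0$, does $\mathrm P$ have a probabilistic interpretation satisfying the judgements and $\Pr(A_0)=\tau$?

*Proof.* Call the elements of $(+,0)^*$ *appreciable*. We first rewrite the equation $\varphi_F=0$.

For $e\in(+,1)^*$, the infinitesimals are exactly the finite multiples of $e$. So we can compute an integer polynomial $\Phi$ such that $F$ has an integer zero if and only if $\Phi(\tau,e,x_1,\dots,x_p)=0$ for some $e\in(+,1)^*$ and finite $x_j$. Substitute
$$\tau=f/c,\qquad e=(d-c)/c,\qquad x_j=(a_j-b_j)/c,$$
and multiply by a power of $c$ to obtain a homogeneous integer polynomial $\Psi$ of positive degree. Every finite element is a difference of two appreciable ones. The condition therefore becomes the existence of appreciable $c,d,f,a_j,b_j$ and of $t_1\in(+,1)^*$ with
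$$f=\tau c,\qquad d=c+t_1,\qquad\Psi=0.$$

Write $\Psi=\Psi_+-\Psi_-$, where both parts are non-zero, with non-negative integer coefficients and no constant term. Compute each part by additions and multiplications, introducing an appreciable unknown for each intermediate result. Rename the unknowns $t_1,\dots,t_M$. We obtain equations of the forms
$$t_i=t_j,\qquad t_i+t_j=t_l,\qquad t_it_j=t_l,$$
and one equation $\tau t_j=t_l$. All unknowns are appreciable except $t_1$, which occurs only once, as a summand. If there is a solution, then by scaling the original unknowns there is one in which every $t_i$ is below any prescribed positive real.

Let $\Omega$ contain a point $\omega_i$ for each unknown, one spare point, and the further points introduced below.

(i) For $t_i=t_j$, judge $\omega_i$ and $\omega_j$ equiprobable.

(ii) For $t_i+t_j=t_l$, add points $\alpha,\beta$. Judge $\alpha$, $\beta$ and $\{\alpha,\beta\}$ equiprobable with $\omega_i$, $\omega_j$ and $\omega_l$ respectively.

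(iii) For $t_it_j=t_l$, add points $\alpha,\beta,\gamma$, and put $A=\{\alpha,\gamma\}$ and $B=\{\beta,\gamma\}$. Judge $A$ and $B$ independent. Judge $A$, $B$ and $\gamma$ equiprobable with $\omega_i$, $\omega_j$ and $\omega_l$ respectively.

(iv) For $\tau t_j=t_l$, proceed as in (iii), but omit the equiprobability judgement on $A$ and set $A_0=A$.

Let $\mathrm P$ give order $(+,1)$ to $\omega_1$ and to its copy in (ii), and order $(+,0)$ to all other points.

An interpretation satisfying the requirements gives a solution $t_i=\Pr(\omega_i)$. Conversely, take a sufficiently small solution. It determines the probability of every point except the spare one, with the correct order. For instance, the points in (iii) receive $t_i(1-t_j)$, $t_j(1-t_i)$ and $t_it_j$. The total can be made less than $(1+\tau)/2$, which leaves an appreciable probability for the spare point. ∎

## 6 Rational Curves through Two Points

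A solution of equations in $\mathbb{C}(\epsilon)$ is a parametrised curve, and an order of magnitude constraint says how it behaves at one point. This suggests a purely geometric form of Theorem 1. By a *rational curve* in a complex variety we mean the image of a non-constant morphism from $\mathbb{P}^1$.

**Theorem 4**

For every recursively enumerable $A\subseteq\mathbb{N}$ there is a smooth, projective, geometrically irreducible variety $X$ over $\mathbb{Q}$ with the following property. For each transcendental real $\tau$ and each $b\in\mathbb{N}$ there are explicit points $x_b,x'_b$ of $X$, with coordinates in $\mathbb{Q}\big(\tau,\sqrt{1+\tau^4},\sqrt{1+b^4}\big)$, that lie on a common rational curve if and only if $b\in A$.

In particular, for non-recursive $A$, no algorithm decides this question on the fixed variety $X$.

*Proof.* Choose $F(b,z_1,\dots,z_n)$ representing $A$ as in section 2.3. Let $N\geq1$ be at least its total degree in $z$, and let $G(r)=1+r^2+r^3$.

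*The variety.* Take affine space with coordinates
$$\lambda,\lambda',\mu,\mu',\theta,u,r,t,\sigma,\qquad a_1,\dots,a_n,\qquad\sigma_0,\dots,\sigma_n,\qquad y_0,\dots,y_n.$$
Define polynomials
$$s=t^N(1+\sigma),\qquad s_0=\lambda\,t^NF(\mu,a/t)+t^N\sigma_0,$$
$$s_i=t^{N-1}a_i+t^N\sigma_i\qquad(1\leq i\leq n),$$
and impose the equations
$$\lambda'^2=1+\lambda^4,\qquad\mu'^2=1+\mu^4,\qquad r=\theta s^2G(r),\qquad u^3=1+\lambda r,$$
$$y_i=\theta s_i^2G(y_i)\qquad(0\leq i\leq n).$$
Their Jacobian matrix with respect to $\lambda',\mu',r,u,y_0,\dots,y_n$ is triangular. Its diagonal entries are
$$2\lambda',\quad2\mu',\quad1-\theta s^2G'(r),\quad3u^2,\quad1-\theta s_i^2G'(y_i).$$
Let $U$ be the part of the solution set where none of these vanishes. It is smooth.

Consider the points with $\lambda'\mu'\neq0$ that satisfy the first two equations and
$$\theta=u=1,\qquad r=0,\qquad y=0,\qquad a=0.$$
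Among them, let $Z$ be those with $t=0$. Let $Z'$ be those with $\sigma=-1$, $\sigma_0=-\lambda F(\mu,0)$ and $\sigma_1=\dots=\sigma_n=0$. On both sets $s$ and all the $s_i$ vanish, so both lie in $U$. Each is geometrically irreducible and defined over $\mathbb{Q}$, and they meet.

Hence $Z\cup Z'$ lies in one connected component of $U(\mathbb{C})$. This component is irreducible, since $U$ is smooth, and it is Galois stable, so defined over $\mathbb{Q}$. Let $X$ be a smooth projective compactification of it [Hironaka, 64].

*The points.* Both points have
$$\lambda=\tau,\qquad\lambda'=\sqrt{1+\tau^4},\qquad\mu=b,\qquad\mu'=\sqrt{1+b^4}.$$
Let $x_b$ be the point of $Z$ with these coordinates at which $\sigma$ and all the $\sigma_i$ vanish. Let $x'_b$ be the point of $Z'$ with these coordinates and $t=1$.

*From a curve to an integer zero.* Suppose that a rational curve contains both points. Parametrise it so that $\epsilon=0$ maps to $x_b$. The coordinates become elements of $\mathbb{C}(\epsilon)$, which we give the valuation at $0$.

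The first two equations define curves of genus one, so $\lambda$ and $\mu$ are the constants $\tau$ and $b$. The function $t$ is non-zero, since it takes the value $1$ at $x'_b$. From the coordinates of $x_b$ we have $\theta\approx1$, while $r$, $\sigma$ and all the $\sigma_i$ and $y_i$ are infinitesimal. It follows that $s\neq0$, and then that $r=\theta s^2G(r)\neq0$.

Put $z_i=s_i/s$. The defining equations give $y_iG(r)=z_i^2\,r\,G(y_i)$ and $u^3=1+\tau r$. By the Proposition, with $k=\mathbb{C}$, there are integers $c_0,\dots,c_n$ with $z_i\approx c_i$.

For $i\geq1$ we have $(1+\sigma)z_i=a_i/t+\sigma_i$, so $a_i/t\approx c_i$. The identity
$$(1+\sigma)z_0=\tau F(b,a/t)+\sigma_0$$
now gives $c_0=\tau F(b,c_1,\dots,c_n)$. Since $\tau$ is irrational, $F(b,c_1,\dots,c_n)=0$, and so $b\in A$.

*From an integer zero to a curve.* Suppose that $F(b,c)=0$ with $c\in\mathbb{Z}^n$. Keep $\lambda,\lambda',\mu,\mu'$ at their values above. Put $t=\epsilon$ and $\sigma=-\epsilon$, so that $s=\epsilon^N(1-\epsilon)$. Define
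$$u=1+\frac{\tau s^2}{3},\qquad r=s^2+\frac{\tau s^4}{3}+\frac{\tau^2s^6}{27},\qquad\theta=\frac{r}{s^2G(r)}.$$
For $1\leq i\leq n$ put
$$a_i=c_i\epsilon(1-\epsilon),\qquad\sigma_i=(1-\epsilon)\big(m_{c_i}(r)-c_i\big),\qquad y_i=q_{c_i}(r).$$
Finally, put $\sigma_0=-\tau F\big(b,(1-\epsilon)c\big)$ and $y_0=0$.

Then $u^3=1+\tau r$, $s_0=0$, and $s_i=s\,m_{c_i}(r)$ for $i\geq1$. By (1), all the defining equations hold. At both $\epsilon=0$ and $\epsilon=1$ we have $s=r=0$ and $u=\theta=1$. Using (2) and $F(b,c)=0$, the curve passes through $x_b$ at $\epsilon=0$ and through $x'_b$ at $\epsilon=1$. It extends to a morphism $\mathbb{P}^1\to X$ because $X$ is projective. ∎

The curve just constructed is real, so the theorem also holds for real rational curves.

## 7 Discussion

The incompleteness comes from the choice of semantics. The field $\mathbb{R}((\epsilon))$ of Laurent series has the same orders of magnitude as $\mathbb{R}^*$, and supports the same calculus. For a computable transcendental such as $\tau=\pi$, the questions in Theorems 2 and 3 are decidable over this field. This follows from the quantifier elimination of [Pas, 89], together with the decision procedures of Tarski and Presburger. Theorem 1 shows that no finitely generated enlargement of $\mathbb{R}^*$ makes constraints decidable for every choice of real constant.

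The strictness of the inequality in Theorem 2 also matters. The field $\mathbb{R}^*$ is dense in $\mathbb{R}((\epsilon))$, and the conditions $\varphi<0$ and $x\in a^*$ are open (symbols assigned the exact value $0$ can be substituted away). So statements '$\varphi(\underline a)\geq0$' have the same validity in both fields, and are decidable for computable $\tau$.

Two questions remain open. The first is whether the transcendental constant can be removed. The proof uses it to find a value over which none of countably many curves is branched, and gives no algebraic value that will serve. The second is the question of Pheidas and Zahidi for $\mathbb{R}(\epsilon)$ and $\mathbb{C}(\epsilon)$, in which one may say that an element is non-constant but not that it is infinitesimal. Geometrically, this asks whether a variety contains any rational curve at all. Theorem 4 settles the version in which two points of the curve, with one transcendental parameter, are prescribed.

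## References

Denef, J., 78, The Diophantine problem for polynomial rings and fields of rational functions, *Transactions of the American Mathematical Society* 242.

Hironaka, H., 64, Resolution of singularities of an algebraic variety over a field of characteristic zero, *Annals of Mathematics* 79.

Imai, H., 76, On the Hodge groups of some abelian varieties, *Kodai Mathematical Seminar Reports* 27.

Matiyasevich, Y., 93, *Hilbert's Tenth Problem*, MIT Press.

Mestre, J.-F., 92, Rang de courbes elliptiques d'invariant donné, *Comptes Rendus de l'Académie des Sciences, Série I* 314.

Moret-Bailly, L., 05, Elliptic curves and Hilbert's tenth problem for algebraic function fields over real and p-adic fields, *Journal für die reine und angewandte Mathematik* 587.

Pas, J., 89, Uniform p-adic cell decomposition and local zeta functions, *Journal für die reine und angewandte Mathematik* 399.

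Pheidas, T., and Zahidi, K., 99, Undecidable existential theories of polynomial rings and function fields, *Communications in Algebra* 27.

Pirola, G. P., 89, Curves on generic Kummer varieties, *Duke Mathematical Journal* 59.

Poonen, B., 11, Automorphisms mapping a point into a subvariety, *Journal of Algebraic Geometry* 20.

Silverman, J. H., 86, *The Arithmetic of Elliptic Curves*, Springer.

Silverman, J. H., 94, *Advanced Topics in the Arithmetic of Elliptic Curves*, Springer.

Tyrrell, B., 19, A note on Hilbert's "geometric" tenth problem, arXiv:1909.09537.

Ulmer, D., 17, Rational curves on elliptic surfaces, *Journal of Algebraic Geometry* 26.

Wilson, N., 95, An order of magnitude calculus, *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.4989.
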